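# Geometric Convergence of Approximate Policy Iteration without Concentrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration with function approximation has two kinds of guarantees. Some need the value estimates to be accurate only on the states that a good policy visits, but they use polynomially many policy evaluations in $1/\varepsilon$. Others converge geometrically, but they need uniform accuracy or pay a concentrability coefficient that can be infinite. We show that with linear value estimates there is no need to choose. Our algorithm, rescaled approximate policy iteration (RAPI), evaluates $O(dH^2\log^4(HW/\varepsilon))$ stationary policies, where $d$ is the number of features, $H$ is the horizon and $W$ bounds the weights. Its suboptimality is at most $\varepsilon$ plus $3/2$ times the evaluation error under the state distribution of an optimal policy. On all other states the estimates may be arbitrarily wrong. The result covers discounted MDPs and average-reward MDPs with bounded regeneration time, and a lower bound shows that the factor $d$ is necessary up to logarithms. The main idea is to combine a state-dependent temperature with phase weights chosen by leverage. The total weight then grows exponentially, yet no single phase dominates in any state.

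## 1 INTRODUCTION

This paper asks how many policies approximate policy iteration (API) must evaluate when its critic is reliable only on part of the state space. A critic with few parameters cannot be expected to fit a large Markov decision process (MDP) everywhere. A much milder requirement is that it be accurate on the states visited by one good policy $\pi^*$, which the learner does not know.

Running an online learner in every state (Even-Dar et al., 2009) is enough to exploit this requirement. POLITEX (Abbasi-Yadkori et al., 2019) and natural policy gradient (NPG) as analyzed by Agarwal et al. (2021) both do so, with an optimization error of order $K^{-1/2}$ after $K$ evaluations. Hao et al. (2021) proposed to accelerate this scheme with optimism and a state-dependent learning rate. Their algorithm, AAPI, has optimization error $\tilde O(\rho/K)$. However, it needs accuracy in the $\ell_\infty$-norm, and in an ergodic MDP its mismatch coefficient $\rho$ is at least the number of states.

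Geometric rates are available for NPG and policy mirror descent with growing step sizes (Yuan et al., 2023; Alfano et al., 2023). In those results the evaluation error is multiplied by a concentrability coefficient, which involves the state distributions of all the iterates. Alfano et al. (2023) leave open whether a geometric rate is possible without such a coefficient.

We answer this question for linear critics, using a new improvement step. RAPI converges geometrically to an error floor that is measured only on the states of $\pi^*$. Neither the rate nor the floor involves a concentrability or mismatch coefficient, or the number of states or actions. The rate does involve the number of features $d$, and we prove that it must. The table omits horizon factors and some logarithms.

| Method | Error floor | Evaluations for accuracy $\varepsilon$ |
|---|---|---|
| POLITEX, NPG | error under $\pi^*$ | $1/\varepsilon^2$ |
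| AAPI | error in $\ell_\infty$ | $\rho/\varepsilon$ |
| NPG with growing steps | error under $\pi^*$, times mismatch and concentrability factors | mismatch $\times\log(1/\varepsilon)$ |
| **RAPI (Theorem 4.1)** | error under $\pi^*$ | $d\log^4(1/\varepsilon)$ |
| **Lower bound (Theorem 4.7)** | error under $\pi^*$ | $d/\log(1/\varepsilon)$, for $\varepsilon\lesssim 1/d$ |

A geometric rate calls for phase weights whose sum grows exponentially. Robustness calls for small regret in every state, which fails if one phase can outweigh the evidence accumulated in that state. RAPI gives each new critic the weight at which its leverage against the earlier critics equals a small constant. This single condition protects all states at once. Since the critics lie in $\mathbb R^d$, a determinant argument shows that the total weight still grows exponentially.

**Related work.** With exact or uniformly accurate evaluation, geometric convergence is well understood (Xiao, 2022; Weisz et al., 2022; Johnson et al., 2023). Arda and Eryilmaz (2026) study policy mirror descent in the average-reward case. Conservative policy iteration (Kakade and Langford, 2002) needs coverage only of an optimal policy, but takes order $1/\varepsilon^2$ iterations. Scherrer (2014) obtains logarithmically many iterations under similar coverage with PSDP$_\infty$. That method evaluates and returns *non-stationary* policies, so its assumption concerns different value functions, and its memory grows with the number of iterations.

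For online learning in average-reward MDPs, Lazic et al. (2021) prove $\sqrt T$ regret for POLITEX when the evaluation errors average out across phases. Wei et al. (2021) prove $\sqrt T$ regret for a related method with exactly linear action values and excited features. Both update the policy nearly $T$ times. Corollary 4.6 gives $\sqrt T$ regret with polylogarithmically many updates in $T$, and needs no cancellation of errors.

Several of our tools are borrowed. The improvement step is a form of follow-the-perturbed-leader (Kalai and Vempala, 2005). Its noise multiplies past losses, as in the dropout perturbations of van Erven et al. (2014), and acts in parameter space, as in Osband et al. (2016). Deriving a small-loss bound from a likelihood-ratio estimate follows Abernethy et al. (2019). Absorbing a factor $1+O(1/H)$ per step is a familiar device (e.g., Luo et al., 2021). The matrix we maintain resembles that of full-matrix AdaGrad (Duchi et al., 2011), and our use of its volume is in the spirit of the rescaled perceptron (Dunagan and Vempala, 2008). The lower bound uses the zero-chain technique from optimization (e.g., Carmon et al., 2020).

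## 2 PROBLEM SETTING

We write $[K]=\{1,\dots,K\}$, $\|w\|$ for the Euclidean norm, and $\|w\|_M^2=w^\top Mw$. For a distribution $\mu$ and a function $f$ on states, $\mu f=\sum_x\mu(x)f(x)$. For a function $f$ on state-action pairs and a policy $\pi$, $f(x,\pi)=\sum_a\pi(a|x)f(x,a)$.

The MDP has a finite state space $\mathcal X$, a finite action space $\mathcal A$, rewards $r(x,a)\in[0,1]$ and transition kernel $P$. All policies are stationary. The horizon is measured by the time the process takes to regenerate.

**Condition 2.1 (Regeneration).** There are a distribution $\nu$ on $\mathcal X$ and functions $\beta:\mathcal X\times\mathcal A\to[0,1]$ and $h:\mathcal X\to[1,H]$ such that, for all $(x,a)$,
$$\tilde P(\cdot|x,a):=P(\cdot|x,a)-\beta(x,a)\nu\ \ge 0,\qquad 1+(\tilde Ph)(x,a)\le h(x).$$

The learner needs to know only $H$. The condition covers three standard cases.

- *Doeblin's condition.* If $P(\cdot|x,a)\ge\nu/H$, take $\beta\equiv1/H$ and $h\equiv H$.
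- *Ergodic MDPs.* Fix a state $x_0$. Take $\nu=\delta_{x_0}$ and $\beta(x,a)=P(x_0|x,a)$, and let $h(x)$ be the largest expected number of steps needed to enter $x_0$ from $x$. This $H$ can be much larger than the mixing time.
- *Discounted MDPs.* Given a kernel $P_0$, a discount factor $\gamma$ and an initial distribution $\nu$, set $P=\gamma P_0+(1-\gamma)\nu$. Doeblin's condition then holds with $H=1/(1-\gamma)$.

Let $P^\pi$ and $\tilde P^\pi$ be the state-to-state matrices induced by $\pi$. Condition 2.1 gives
$$\tilde P^\pi h\le(1-1/H)h,\qquad (I-\tilde P^\pi)^{-1}\mathbf 1=\sum_{t\ge0}(\tilde P^\pi)^t\mathbf 1\le h. \tag{1}$$
Hence $\pi$ has a unique stationary distribution $\mu_\pi$, which is proportional to $\nu(I-\tilde P^\pi)^{-1}$. Its average reward is $\lambda_\pi=\mu_\pi r(\cdot,\pi)$. Define
$$V_\pi=(I-\tilde P^\pi)^{-1}\big(r(\cdot,\pi)-\lambda_\pi\big),\qquad Q_\pi=r-\lambda_\pi+\tilde PV_\pi. \tag{2}$$
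Then $\nu V_\pi=0$, so $\tilde PV_\pi=PV_\pi$ and these are the usual average-reward value functions. They satisfy $V_\pi=Q_\pi(\cdot,\pi)$, $|V_\pi|\le h$ and $|Q_\pi|\le H$.

The MDP is unichain, so some optimal policy solves the optimality equation (Puterman, 1994, Section 8.4). That is, its values $\lambda^\circ,V^\circ,Q^\circ$ satisfy $\lambda^\circ=\max_\pi\lambda_\pi$ and $V^\circ(x)=\max_aQ^\circ(x,a)$. The suboptimality of a policy is
$$\Delta(\pi)=\lambda^\circ-\lambda_\pi\in[0,1].$$

In the discounted case, let $V^\gamma_\pi$ and $Q^\gamma_\pi$ be the discounted values under $P_0$. Then $\mu_\pi$ is the discounted occupancy measure from $\nu$, and
$$\lambda_\pi=(1-\gamma)\,\nu V^\gamma_\pi,\qquad Q_\pi=Q^\gamma_\pi-\nu V_\pi^\gamma. \tag{3}$$

## 3 ALGORITHM

RAPI runs for $K$ phases, each consisting of an evaluation step and an improvement step. It is given features $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ with $\|\phi(x,a)\|\le1$.

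**Policy evaluation.** In phase $k$, an estimation method $\mathcal G$ receives the policy $\pi_k$ and returns a vector $w_k$ with $\|w_k\|\le W$, where $W\ge1$. The critic is $\hat Q_k(x,a)=\phi(x,a)^\top w_k$. We treat $\mathcal G$ as a black box, and we do not assume that any true value function is linear.

**Policy improvement.** Let $a(x,\theta)$ maximize $\phi(x,a)^\top\theta$ over actions, with ties broken in a fixed order. RAPI keeps a mean $\bar\theta_k$ and a covariance $\Sigma_k$. At every time step it draws a fresh parameter and acts greedily:
$$\pi_k(a|x)=\Pr_{\theta\sim\mathcal N(\bar\theta_k,\Sigma_k)}\big[a(x,\theta)=a\big]. \tag{4}$$
After receiving $w_k$, it sets
$$\alpha_k=\frac{\eta}{\|w_k\|_{\Sigma_k^{-1}}},\qquad \bar\theta_{k+1}=\bar\theta_k+\alpha_kw_k,\qquad \Sigma_{k+1}=\Sigma_k+\alpha_k^2w_kw_k^\top. \tag{5}$$
The three quantities have separate roles.

- The mean $\bar\theta_k$ is a weighted sum of past critics.
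- The covariance $\Sigma_k$ sets a temperature for every pair of actions in every state.
- The weight $\alpha_k$ is small when $w_k$ points in a new direction, and large when it points in a direction that has often been seen.

**Remark 3.1.** Suppose there are two actions with distinct features, and let $G_s(x)=\hat Q_s(x,1)-\hat Q_s(x,2)$. With $\Phi$ the standard normal distribution function, (4) reads
$$\pi_k(1|x)=\Phi\left(\frac{\sum_{s<k}\alpha_sG_s(x)}{\sqrt{\|\phi(x,1)-\phi(x,2)\|^2+\sum_{s<k}\alpha_s^2G_s(x)^2}}\right).$$
The denominator is a state-dependent temperature of the kind used in AAPI. Unlike AAPI, RAPI weights the phases unequally and makes no optimistic prediction. It also stores no past critics. It needs $O(d^2)$ memory when the output is selected by reservoir sampling.

> **Algorithm 1: Rescaled approximate policy iteration (RAPI)**
>
> 1. **Input:** number of phases $K$, step parameter $\eta$, estimation method $\mathcal G$.
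> 2. **Initialize:** $\bar\theta_1=0$ and $\Sigma_1=I$.
> 3. **For** $k=1,\dots,K$:
>    - Define $\pi_k$ by (4), and obtain $w_k$ from $\mathcal G$.
>    - If $w_k=0$, stop and output $\pi_k$. In this case set $p_k=1$ and $p_s=0$ for $s\ne k$.
>    - Otherwise, update by (5).
> 4. **Output:** $\pi_k$ with probability $p_k=\alpha_k/\sum_{s=1}^K\alpha_s$.

## 4 ANALYSIS

Fix a comparator policy $\pi^*$ and write $\mu^*=\mu_{\pi^*}$. Given a baseline $b:\mathcal X\to\mathbb R$, let $e(x,a)=\phi(x,a)^\top w-Q_\pi(x,a)-b(x)$. The error of $w$ as a critic for $\pi$ is
$$\operatorname{err}(w,\pi)=\min_b\ \mathbb E_{x\sim\mu^*}\big[\,|e|(x,\pi^*)+|e|(x,\pi)\,\big]. \tag{6}$$
This is at most the sum of the two weighted $\ell_2$-errors assumed by POLITEX and AAPI. It ignores states outside the support of $\mu^*$. Because the baseline is free, it is enough to estimate advantages.

For a target accuracy $\varepsilon\in(0,1]$, set
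$$\iota=\log\frac{20HW}{\varepsilon},\qquad \eta=\frac1{120H\iota^{3/2}},\qquad K_\varepsilon=\Big\lceil\frac{4d\iota}{\eta^2}\Big\rceil=O(dH^2\iota^4). \tag{7}$$

**Theorem 4.1 (Main result).** *Suppose Condition 2.1 holds, and run Algorithm 1 with $\eta$ as in (7). For every sequence of critics with $\|w_k\|\le W$, and simultaneously for every comparator $\pi^*$,*
$$\sum_kp_k\Delta(\pi_k)\le\frac43\Delta(\pi^*)+\frac32\sum_kp_k\operatorname{err}(w_k,\pi_k)+\frac{2W}{\sqrt{(1+\eta^2)^{K/d}-1}}+\frac\varepsilon2. \tag{8}$$
*In particular, if $\pi^*$ is optimal and $K\ge K_\varepsilon$, then*
$$\sum_kp_k\Delta(\pi_k)\le\frac32\sum_kp_k\operatorname{err}(w_k,\pi_k)+\varepsilon. \tag{9}$$

The left side is the expected suboptimality of the output, given the critics. The bound holds for each realized sequence of critics, so the errors may be biased, correlated or adversarial.

**Corollary 4.2 (Discounted MDPs).** *Consider any discounted MDP. Let $\pi^*$ be optimal, with discounted occupancy measure $\mu^*$ from $\nu$. Suppose every critic satisfies*
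$$\mathbb E_{x\sim\mu^*,\,a\sim\mathrm{Unif}(\mathcal A)}\big(\hat Q_k(x,a)-Q^\gamma_{\pi_k}(x,a)\big)^2\le\varepsilon_{\rm tr}^2.$$
*After $K_\varepsilon=O(d(1-\gamma)^{-2}\iota^4)$ evaluations, the output $\hat\pi$ satisfies*
$$\nu V^\gamma_{\pi^*}-\mathbb E\big[\nu V^\gamma_{\hat\pi}\big]\le\frac{3\sqrt{|\mathcal A|}\,\varepsilon_{\rm tr}+\varepsilon}{1-\gamma}.$$

*Proof.* Jensen's inequality and $\pi(a|x)\le1$ give $\operatorname{err}(w_k,\pi_k)\le2\sqrt{|\mathcal A|}\,\varepsilon_{\rm tr}$. Now apply (3) and (9). ∎

**Remark 4.3.** The closest earlier result is Theorem 1 of Yuan et al. (2023). There the optimization error decays as $(1-1/\vartheta)^K$, and the floor has the form
$$\frac{2\sqrt{|\mathcal A|}\,(\vartheta\sqrt C+1)\,\varepsilon_{\rm tr}}{1-\gamma},\qquad \vartheta=\frac{\|\mu^*/\nu\|_\infty}{1-\gamma}.$$
Here $C$ bounds the second moment of $\mu_{\pi_k}/\mu^*$ for all $k$, and $\varepsilon_{\rm tr}$ collects their bias and statistical terms, which they control in expectation. The coefficient $\vartheta$ is infinite if $\pi^*$ leaves the support of $\nu$. No finite $C$ is available if an iterate visits states that $\pi^*$ avoids. Corollary 4.2 removes both coefficients from the floor, and replaces $\vartheta$ in the rate by $\tilde O(d/(1-\gamma)^2)$.

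**Remark 4.4.** Inequality (9) also tolerates errors proportional to $\Delta(\pi_k)$, since these can be absorbed by the left side. A poor policy therefore needs only a rough evaluation.

This observation yields a regret bound along a single trajectory. Let $R_T=\sum_{t=1}^T(\lambda^\circ-r(x_t,a_t))$. We use the evaluation condition of Hao et al. (2021), without its $\ell_\infty$ requirement.

**Condition 4.5.** The comparator $\pi^*$ is optimal. After a policy $\pi$ produced by the algorithm is executed for $\tau$ steps, $\mathcal G$ returns $w$ with $\|w\|\le W$. For each $\delta\in(0,1)$, with probability at least $1-\delta$ given the history before these steps,
$$\operatorname{err}(w,\pi)\le\varepsilon_0+\tilde C\sqrt{\log(1/\delta)/\tau}.$$

**Corollary 4.6 (Regret).** *Under Conditions 2.1 and 4.5, the online version of RAPI in Appendix B changes its policy $\tilde O(dH^2)$ times. With probability at least $1-\delta$,*
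$$R_T\le3\varepsilon_0T+\tilde O\big((\tilde C+H)H\sqrt{dT}\big).$$
*Here $\tilde O$ hides logarithms of $T,H,W$ and $1/\delta$. The algorithm does not need to know $\varepsilon_0$.*

For comparison, AAPI has regret $\tilde O(t_{\rm mix}^2(\rho\tilde C^2)^{1/3}T^{2/3}+\varepsilon_0T)$. That bound allows nonlinear critics and is stated in terms of the mixing time $t_{\rm mix}$ rather than $H$.

Finally, the factor $d$ cannot be removed. Call a policy *feature-based* if $\phi(x,\cdot)=\phi(x',\cdot)$ implies $\pi(\cdot|x)=\pi(\cdot|x')$. With linear critics, all policies produced by greedy API, POLITEX, AAPI, NPG and RAPI have this property.

**Theorem 4.7 (Lower bound).** *Let $n\ge1$, $\varepsilon\in(0,1/2)$, $B=\lceil8\log(2n^2/\varepsilon)\rceil$ and $d=n(B+1)$. There are state and action spaces and features in $\mathbb R^d$ with the following property. For every randomized algorithm that chooses feature-based policies using the critics of its earlier policies, there are an MDP with $H=2$, an optimal policy $\pi^*$ and a deterministic estimation method such that:*

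1. *every critic has $\|w\|\le\sqrt d$ and error (6) at most $\varepsilon$;*
2. *with probability at least $1/2$, each of the first $n$ policies has $\Delta(\pi_k)\ge1/(64n)$.*

Count the output of the algorithm as one more policy. If $\varepsilon<1/(320n)$, then matching the expected suboptimality $5\varepsilon/2$ given by (9) requires $n=\Omega(d/\log(d/\varepsilon))$ evaluations. In this regime, for constant $H$, RAPI is optimal up to logarithmic factors. In particular, no geometric rate can be independent of $d$.

## 5 PROOF SKETCH

The proof of Theorem 4.1 has four steps, with full details in Appendix A. We show that the regret in each state is a small fraction of the loss in that state. The loss is in turn at most a horizon's worth of regret, so both are small. Assume that no $w_k$ vanishes, and write $S=\sum_k\alpha_k$, $Q_k=Q_{\pi_k}$ and $\Delta_k=\Delta(\pi_k)$.

**Step 1: online learning in each state.** By (5), each update moves the Gaussian by $\eta$ standard deviations. Outside a tail event, this changes its density by a factor close to one. The regret is therefore small relative to the absolute deviation of the critic under the learner's own policy.

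**Lemma 5.1.** *Let $\kappa=1/(8H\iota)$. For every state $x$, action $a^*$ and real numbers $v_1,\dots,v_K$,*
$$\sum_kp_k\big(\hat Q_k(x,a^*)-\hat Q_k(x,\pi_k)\big)\le\kappa\sum_kp_k\,|\hat Q_k-v_k|(x,\pi_k)+\frac{\sqrt d}{S}+\frac{\varepsilon}{30}.$$

**Step 2: nonnegative losses.** The numbers $v_k$ need not be known to the algorithm. We choose them using the optimal value function, which removes the absolute value up to the evaluation error. Let $D_k=V^\circ-V_{\pi_k}$ and $g(x,a)=V^\circ(x)-Q^\circ(x,a)\ge0$.

**Lemma 5.2.** *For all $(x,a)$,*
$$V^\circ(x)-Q_k(x,a)=g(x,a)-\Delta_k+(\tilde PD_k)(x,a)\ \ge\ -H\Delta_k.$$
*Moreover, $\mu^*g(\cdot,\pi^*)=\Delta(\pi^*)$.*

**Step 3: propagation along the comparator.** The first two steps give a Bellman inequality for the weighted average of the $D_k$. Only the transitions of $\pi^*$ appear in it, so no change of measure is needed.

**Lemma 5.3.** *Let $D,U:\mathcal X\to\mathbb R$ and $\bar\Delta\ge0$ satisfy $\nu D=0$, $|D|\le2h$, $U\ge0$ and $D\le U-\bar\Delta+\tilde P^{\pi^*}D$. Then, for every integer $N\ge1$,*
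$$\bar\Delta\le\mu^*U,\qquad \mu^*D\le N\mu^*U+2He^{-N/H}.$$

We apply this with $N\approx H\iota$ and a function $U$ that contains $\kappa D$. Since $\kappa N$ is a small constant, the inequality can be solved for $\mu^*U$.

**Step 4: growth of the weights.** It remains to bound $\sqrt d/S$. Each phase multiplies $\det\Sigma_k$ by exactly $1+\eta^2$, which forces the total weight to grow.

**Lemma 5.4.** *$WS\ge\sqrt{d\big((1+\eta^2)^{K/d}-1\big)}$.*

## 6 CONCLUSION

With linear critics, accuracy on the states of an optimal policy is enough for geometric convergence of approximate policy iteration. The price is a factor of the feature dimension in the number of evaluations, and this price is unavoidable.

Several questions remain. We do not know whether the factor $H^2$ is necessary. Our step parameter depends logarithmically on the target accuracy, which accounts for three of the four logarithms in (7). The guarantee is for a randomly selected iterate rather than the last one, and a suboptimal comparator costs a factor $4/3$. It would also be useful to replace the regeneration time by the mixing time, and to extend the weighting rule to nonlinear critics.

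---

# Supplement

Appendix A proves the main theorem and its four lemmas. Appendix B proves the regret bound, and Appendix C proves the lower bound.

## A Proofs of main results

We repeatedly use $\iota\ge\log20$ and $e^{-\iota}=\varepsilon/(20HW)$.

### A.1 Proof of Theorem 4.1: main result

Let $b_k$ attain the minimum in (6) for $(w_k,\pi_k)$, and put $e_k(x,a)=\hat Q_k(x,a)-Q_k(x,a)-b_k(x)$.

First suppose that the algorithm stops with $w_k=0$. By (2) and the stationarity of $\mu^*$,
$$\lambda_{\pi^*}-\lambda_{\pi_k}=\mu^*\big[Q_k(\cdot,\pi^*)-Q_k(\cdot,\pi_k)\big]=\mu^*\big[e_k(\cdot,\pi_k)-e_k(\cdot,\pi^*)\big]\le\operatorname{err}(w_k,\pi_k).$$
This implies (8) and (9). From now on, assume that every $w_k$ is nonzero. Define
$$\bar\Delta=\sum_kp_k\Delta_k,\qquad D=\sum_kp_kD_k,\qquad \zeta=\frac{\sqrt d}S+\frac\varepsilon{30},$$
$$E(x)=\sum_kp_k\big(|e_k|(x,\pi^*)+|e_k|(x,\pi_k)\big),$$
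$$\operatorname{Reg}(x)=\sum_kp_k\big(Q_k(x,\pi^*)-Q_k(x,\pi_k)\big).$$
Then $\mu^*E=\sum_kp_k\operatorname{err}(w_k,\pi_k)$.

**Step 1.** By Lemma 5.2, the losses
$$\ell_k(x,a)=V^\circ(x)-Q_k(x,a)+H\Delta_k$$
are nonnegative. So is their average,
$$L(x):=\sum_kp_k\ell_k(x,\pi_k)=D(x)+H\bar\Delta.$$
Apply Lemma 5.1 at $x$ with $v_k=V^\circ(x)+H\Delta_k+b_k(x)$. With this choice,
$$|\hat Q_k(x,a)-v_k|=|e_k(x,a)-\ell_k(x,a)|\le\ell_k(x,a)+|e_k(x,a)|.$$
Average the resulting inequality over $a^*\sim\pi^*(\cdot|x)$. Replacing $\hat Q_k$ by $Q_k$ on its left side costs at most $E(x)$, because the baselines cancel. Hence
$$\operatorname{Reg}(x)\le\kappa L(x)+(1+\kappa)E(x)+\zeta. \tag{10}$$

**Step 2.** Write
$$D_k(x)=\big[V^\circ(x)-Q_k(x,\pi^*)\big]+\big[Q_k(x,\pi^*)-Q_k(x,\pi_k)\big].$$
Using the identity in Lemma 5.2 and averaging over $k$,
$$D=g(\cdot,\pi^*)-\bar\Delta+\tilde P^{\pi^*}D+\operatorname{Reg}.$$
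By (10), it follows that $D\le U-\bar\Delta+\tilde P^{\pi^*}D$, where
$$U=g(\cdot,\pi^*)+\kappa L+(1+\kappa)E+\zeta\ \ge0.$$
Also $\nu D=0$ and $|D|\le2h$, so Lemma 5.3 applies. Take $N=\lceil H\iota\rceil$, for which $N+H\le2H\iota$. We obtain $\bar\Delta\le\mu^*U$ and
$$\mu^*L=\mu^*D+H\bar\Delta\le2H\iota\,\mu^*U+2He^{-\iota}.$$

**Step 3.** Multiplying by $\kappa=1/(8H\iota)$ gives
$$\kappa\,\mu^*L\le\frac14\mu^*U+\frac{e^{-\iota}}{4\iota}\le\frac14\mu^*U+\frac\varepsilon{200}.$$
Substitute this into the definition of $U$. Since $\mu^*g(\cdot,\pi^*)=\Delta(\pi^*)$ and $\kappa\le1/8$,
$$\frac34\mu^*U\le\Delta(\pi^*)+\frac98\mu^*E+\frac{\sqrt d}S+\frac\varepsilon{30}+\frac\varepsilon{200}.$$
Therefore
$$\bar\Delta\le\frac43\Delta(\pi^*)+\frac32\mu^*E+\frac{2\sqrt d}S+\frac\varepsilon2,$$
and Lemma 5.4 gives (8).

If $K\ge4d\iota/\eta^2$, then $(1+\eta^2)^{K/d}\ge e^{\eta^2K/(2d)}\ge e^{2\iota}$. The third term of (8) is then at most $3We^{-\iota}\le\varepsilon/2$. This proves (9). ∎

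### A.2 Proof of Lemma 5.1: online learning in each state

Fix the state $x$ and the realized sequence $w_1,\dots,w_K$, and put $u_k=\alpha_kw_k$. The claim is a deterministic statement about this sequence. All random variables in the proof are auxiliary.

**Step 1: coupling the phases.** Let $\theta_1\sim\mathcal N(0,I)$ and $t_1,\dots,t_K\sim\mathcal N(1,1)$ be independent, and set
$$\theta_{k+1}=\theta_k+t_ku_k.$$
By (5), $\theta_k\sim\mathcal N(\bar\theta_k,\Sigma_k)$. Thus $a_k:=a(x,\theta_k)$ has law $\pi_k(\cdot|x)$.

Let $F(\theta)=\max_a\phi(x,a)^\top\theta$. Since $F(\theta_k)\ge\phi(x,a_{k+1})^\top\theta_k$,
$$F(\theta_{k+1})-F(\theta_k)\le t_k\alpha_k\hat Q_k(x,a_{k+1}).$$
We also have $\mathbb EF(\theta_1)\le\mathbb E\|\theta_1\|\le\sqrt d$ and $\mathbb EF(\theta_{K+1})\ge\phi(x,a^*)^\top\bar\theta_{K+1}$. Summing over $k$ yields
$$\sum_k\alpha_k\hat Q_k(x,a^*)\le\sqrt d+\sum_k\alpha_k\,\mathbb E\big[t_k\hat Q_k(x,a_{k+1})\big]. \tag{11}$$

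**Step 2: change of measure.** Fix $k$, and define
$$y(\theta)=\hat Q_k(x,a(x,\theta))-v_k,\qquad \xi=\eta^{-1}u_k^\top\Sigma_k^{-1}(\theta_k-\bar\theta_k).$$
Because $\|u_k\|_{\Sigma_k^{-1}}=\eta$, the variable $\xi$ is standard normal. For fixed $t$, the Gaussian likelihood ratio gives
$$\mathbb E\,y(\theta_k+tu_k)=\mathbb E\big[y(\theta_k)\,e^{t\eta\xi-t^2\eta^2/2}\big].$$
Multiply by $t$ and integrate over $t\sim\mathcal N(1,1)$. Completing the square gives $\mathbb E[t_ky(\theta_{k+1})]=\mathbb E[y(\theta_k)Z]$, where, with $s=\eta\xi$,
$$Z=\frac{1+s}{(1+\eta^2)^{3/2}}\exp\left(\frac{2s+s^2-\eta^2}{2(1+\eta^2)}\right).$$
Since $\mathbb Et_k=1$, we conclude that
$$\mathbb E\big[t_k\hat Q_k(x,a_{k+1})\big]=\hat Q_k(x,\pi_k)+\mathbb E\big[y(\theta_k)(Z-1)\big]. \tag{12}$$

**Step 3: $Z$ is close to one.** Put $J=\sqrt{8\iota}$ and $c=\eta J$. Then $\eta\le c\le1/10$. On the event $|\xi|\le J$ we have $|s|\le c$, and so
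$$\log Z\le2c+\frac{c^2}2\le2.05c,$$
$$\log Z\ge\log(1-c)-\frac32c^2-c-\frac{c^2}2\ge-2.3c.$$
It follows that $|Z-1|\le3c$ on this event.

For every $\xi$ we have $|Z|\le\exp(2|s|+s^2/2)\le\exp(0.1+\xi^2/8)$, and hence $|Z-1|\le3e^{\xi^2/8}$. Using $\mathbb Ee^{3\xi^2/8}=2$,
$$\mathbb E\big[|Z-1|\,\mathbf 1\{|\xi|>J\}\big]\le3e^{-J^2/4}\,\mathbb Ee^{3\xi^2/8}=6e^{-2\iota}.$$
Any two values of $y$ differ by at most $2W$, so $\sup|y|\le\mathbb E|y(\theta_k)|+2W$. Combining the two events,
$$\mathbb E\big[y(\theta_k)(Z-1)\big]\le(3c+6e^{-2\iota})\,\mathbb E|y(\theta_k)|+12We^{-2\iota}. \tag{13}$$

**Step 4: constants.** By (7), $3c=3\sqrt8/(120H\iota)\le0.071/(H\iota)$. Since $e^{-\iota}\le1/(20H)$ and $\iota e^{-\iota}\le0.15$, we have $6e^{-2\iota}\le0.045/(H\iota)$. The coefficient in (13) is therefore at most $\kappa$. The last term satisfies $12We^{-2\iota}\le12\varepsilon/400\le\varepsilon/30$.

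Finally, $\mathbb E|y(\theta_k)|=|\hat Q_k-v_k|(x,\pi_k)$. Substitute (12) and (13) into (11), and divide by $S$. ∎

### A.3 Proof of Lemma 5.2: nonnegative losses

By (2), $Q^\circ-Q_k=-\Delta_k+\tilde PD_k$. Adding $g$ gives the stated identity. Averaging it under $\pi_k$ gives
$$D_k=g(\cdot,\pi_k)-\Delta_k+\tilde P^{\pi_k}D_k.$$
Since $g\ge0$ and $\Delta_k\ge0$, (1) implies
$$D_k=(I-\tilde P^{\pi_k})^{-1}\big(g(\cdot,\pi_k)-\Delta_k\big)\ge-\Delta_kh.$$
Returning to the identity and using Condition 2.1,
$$V^\circ(x)-Q_k(x,a)\ge-\Delta_k\big(1+(\tilde Ph)(x,a)\big)\ge-H\Delta_k.$$
For the last claim, note that $g(\cdot,\pi^*)=V^\circ-r(\cdot,\pi^*)+\lambda^\circ-P^{\pi^*}V^\circ$. Integrating against the stationary distribution $\mu^*$ leaves $\lambda^\circ-\lambda_{\pi^*}$. ∎

### A.4 Proof of Lemma 5.3: propagation along the comparator

Because $\nu D=0$, we have $\mu^*\tilde P^{\pi^*}D=\mu^*P^{\pi^*}D=\mu^*D$. Integrating the assumed inequality against $\mu^*$ therefore gives $\bar\Delta\le\mu^*U$.

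Next, drop the term $-\bar\Delta$ and iterate the inequality $N$ times:
$$D\le\sum_{t=0}^{N-1}(\tilde P^{\pi^*})^tU+(\tilde P^{\pi^*})^ND.$$
Entrywise, $0\le\tilde P^{\pi^*}\le P^{\pi^*}$. Since $U\ge0$, each term in the sum has $\mu^*$-mean at most $\mu^*U$. By (1), the remainder is at most $2(1-1/H)^Nh\le2He^{-N/H}$. ∎

### A.5 Proof of Lemma 5.4: growth of the weights

The matrix determinant lemma and (5) give $\det\Sigma_{k+1}=(1+\eta^2)\det\Sigma_k$. Applying the AM–GM inequality to the eigenvalues of $\Sigma_{K+1}$,
$$d(1+\eta^2)^{K/d}\le\operatorname{tr}\Sigma_{K+1}=d+\sum_k\alpha_k^2\|w_k\|^2\le d+W^2S^2.$$
Rearranging proves the lemma. ∎

## B Proof of Corollary 4.6: regret

**The online algorithm.** Set
$$\varepsilon=T^{-1/2},\qquad K=K_\varepsilon,\qquad \Gamma=(\tilde C+4H)\sqrt{\log(4T/\delta)},\qquad \omega(\tau)=\Gamma/\sqrt\tau.$$
A *run* executes one policy for $\tau$ steps and records its empirical average reward $\hat\lambda$. Let $\underline\lambda$ be the largest value of $\hat\lambda-\omega(\tau)$ over all runs so far. Call the policy that attains it the *incumbent*.

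In epoch $j=0,1,\dots$, restart Algorithm 1. To evaluate $\pi_k$, perform runs of lengths $\tau=1,2,4,\dots$ until
$$\tau=2^j\qquad\text{or}\qquad\hat\lambda+4\omega(\tau)\le\underline\lambda.$$
Use the critic from the last of these runs. When Algorithm 1 finishes, close the epoch by running the incumbent for $2^j$ steps. The whole procedure stops at time $T$.

Epoch $j$ starts only if $2^j\le T$. So there are at most $(K+1)(1+\log_2T)$ policy changes, and at most $M=(K+1)(1+\log_2T)^2$ runs.

**Step 1: concentration.** For a run of $\pi$ of length $\tau$, the Bellman equation gives
$$\sum_{t=1}^\tau\big(r(x_t,a_t)-\lambda_\pi\big)=Q_\pi(x_1,a_1)-(PV_\pi)(x_\tau,a_\tau)+\sum_{t=2}^\tau\big[Q_\pi(x_t,a_t)-(PV_\pi)(x_{t-1},a_{t-1})\big].$$
The first two terms total at most $2H$ in absolute value. The last sum is a martingale whose increments lie in intervals of length $2H$.

Apply the Azuma–Hoeffding inequality and Condition 4.5 to each of the at most $T$ runs, each with failure probability $\delta/(2T)$. With probability at least $1-\delta$, all runs and their critics satisfy
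$$|\hat\lambda-\lambda_\pi|\le\omega(\tau),\qquad\operatorname{err}(w,\pi)\le\varepsilon_0+\omega(\tau).$$
For a run cut off at time $T$ we use its executed length, which is known when the run starts. We work on this event. In particular, the incumbent has average reward at least $\underline\lambda$, and so $\underline\lambda\le\lambda^\circ$.

**Step 2: the incumbent is good.** Suppose Algorithm 1 finishes in epoch $j$, and write $\omega_j=\omega(2^j)$. Note that $\omega_j\ge\varepsilon$. If phase $k$ stops at a length $\tau<2^j$, then $\lambda_{\pi_k}+3\omega(\tau)\le\underline\lambda$, and hence $\omega(\tau)\le\Delta_k/3$. Thus every phase satisfies
$$\operatorname{err}(w_k,\pi_k)\le\varepsilon_0+\omega_j+\Delta_k/3.$$
Substituting into (9) and rearranging gives $\sum_kp_k\Delta_k\le3\varepsilon_0+5\omega_j$. Some phase $k$ therefore has $\Delta_k\le3\varepsilon_0+5\omega_j$.

If that phase stopped before length $2^j$, then $\underline\lambda\ge\lambda_{\pi_k}$. Otherwise $\underline\lambda\ge\lambda_{\pi_k}-2\omega_j$. In both cases, from then on,
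$$\lambda^\circ-\underline\lambda\le3\varepsilon_0+7\omega_j. \tag{14}$$

**Step 3: summing over runs.** We claim that a run of planned length $\tau$ always uses a policy with
$$\Delta(\pi)\le3\varepsilon_0+17\omega(\tau). \tag{15}$$
This is trivial for $\tau=1$, and it follows from (14) for runs of the incumbent. Any other run lies in some epoch $j+1$. It follows a run of the same policy, of length $\tau/2\le2^j$, after which the phase did not stop. Hence $\lambda_\pi>\underline\lambda-5\omega(\tau/2)$. By (14), $\Delta(\pi)\le3\varepsilon_0+12\omega(\tau/2)$, which gives (15).

A run of executed length $\tau'\le\tau$ therefore adds at most $3\varepsilon_0\tau'+18\Gamma\sqrt{\tau'}$ to the regret. By the Cauchy–Schwarz inequality,
$$R_T\le3\varepsilon_0T+18\Gamma\sqrt{MT}.$$
Since $M=\tilde O(dH^2)$, the corollary follows. ∎

## C Proof of Theorem 4.7: lower bound

The construction pairs each state on the optimal path with a look-alike state off the path. Learning the right action in the first state makes the learner act badly in the second. That creates a loss at the next state on the path, and only then does the critic reveal the right action there.

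**The MDP.** The actions are $\mathcal A=\{-1,1\}^B$. The states are $x_1,\dots,x_n$, $y_0,\dots,y_n$ and $z$. Draw $\sigma_1,\dots,\sigma_n$ independently and uniformly from $\mathcal A$. Let
$$f_j(a)=\tfrac12\big(1-a^\top\sigma_j/B\big)$$
be the fraction of coordinates in which $a$ differs from $\sigma_j$.

Under a kernel $P_0$, action $a$ at $x_j$ leads to $y_{j-1}$ with probability $f_j(a)$, and to $z$ otherwise. Every other state leads to $z$. Let $\nu$ be uniform on $\{x_1,\dots,x_n\}$, and set $P=(P_0+\nu)/2$. Condition 2.1 holds with $H=2$.

The reward is $0$ at $y_0$. It is also $0$ at $(y_j,a)$ when $j\ge1$ and $f_j(a)\le1/4$. All other rewards are $1$. A policy $\pi^*$ that plays $\sigma_j$ at each $x_j$ has average reward $1$, so it is optimal. Its stationary distribution is supported on $\{x_1,\dots,x_n,z\}$.

The feature vector has $n$ blocks of length $B+1$. For $j\in[n]$, both $\phi(x_j,a)$ and $\phi(y_j,a)$ equal $(1,a)/\sqrt{B+1}$ in block $j$, and vanish elsewhere. The features at $y_0$ and $z$ are zero. The features do not depend on $\sigma$.

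For a policy $\pi$, put $q_0(\pi)=1$ and, for $j\in[n]$,
$$q_j(\pi)=\Pr_{a\sim\pi(\cdot|y_j)}\big[f_j(a)\le1/4\big],\qquad m_j(\pi)=\mathbb E_{a\sim\pi(\cdot|x_j)}f_j(a).$$
With $\gamma=1/2$, direct calculation gives $Q^\gamma_\pi(z,a)=2$ and $Q^\gamma_\pi(x_j,a)=2-f_j(a)q_{j-1}(\pi)/2$. By (3),
$$\Delta(\pi)=\frac1{4n}\sum_{j=1}^nm_j(\pi)\,q_{j-1}(\pi). \tag{16}$$

**The critic.** Given $\pi$, let $\tilde q_j=q_j(\pi)\mathbf 1\{q_j(\pi)>\varepsilon\}$. The estimation method returns the vector $w$ whose $j$th block is
$$-\frac{\tilde q_{j-1}\sqrt{B+1}}4\,\big(1,\,-\sigma_j/B\big).$$
Then $\|w\|\le\sqrt d$ and $\phi(x_j,a)^\top w=-f_j(a)\tilde q_{j-1}/2$. Up to a constant baseline, this critic is within $\varepsilon/2$ of $Q_\pi$ for every action on the support of $\mu^*$. Hence $\operatorname{err}(w,\pi)\le\varepsilon$, which proves the first claim.

**Each evaluation reveals one block.** Consider a modified interaction in which blocks $k+1,\dots,n$ of the $k$th critic are set to zero. Given $\pi_k$, this critic depends only on $\sigma_1,\dots,\sigma_k$. By induction, $\pi_k$ depends only on the algorithm's random seed and on $\sigma_1,\dots,\sigma_{k-1}$.

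For $j\ge k$, the vector $\sigma_j$ is therefore independent of $\pi_k$. Hoeffding's inequality gives
$$\mathbb E\,q_j(\pi_k)=\Pr\big[\mathrm{Bin}(B,1/2)\le B/4\big]\le e^{-B/8}\le\frac\varepsilon{2n^2}.$$
By Markov's inequality and a union bound, with probability at least $1/2$,
$$q_j(\pi_k)\le\varepsilon\qquad\text{for all }1\le k\le j\le n. \tag{17}$$
On this event, every block that we set to zero was already zero. So the modified and the real interactions coincide. By averaging, there is a fixed $\sigma$ for which (17) has probability at least $1/2$ over the seed.

**The first $n$ policies are suboptimal.** Assume (17) and fix $k\le n$. We have $q_0(\pi_k)=1$ and $q_k(\pi_k)<1/2$. Let $j$ be the first index with $q_j(\pi_k)<1/2$, so that $q_{j-1}(\pi_k)\ge1/2$. Since $\pi_k$ is feature-based, it acts in the same way at $x_j$ and $y_j$. Therefore
$$m_j(\pi_k)\ge\tfrac14\big(1-q_j(\pi_k)\big)\ge\tfrac18.$$
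By (16), $\Delta(\pi_k)\ge1/(64n)$. ∎
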